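# Lifelong Learning when Actions Expire: Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, actions are both introduced and withdrawn, and none may last long enough to be learned on its own. We determine how long a lifetime an agent needs in this setting when the actions share a hidden structure. Consider $S$ states, an exploratory start distribution, and $A$ actions that come and go on an arbitrary fixed schedule. A lifetime nearly linear in $S+A$ suffices to act near-optimally in almost every episode, for every Lipschitz structure of fixed dimension. With a bounded number of hidden action types and accuracy $\epsilon$, the threshold is $\tilde\Theta((S+A)/\epsilon^2)$, as for a fixed action set. Removal does have a computational price. Polynomial time attains $\tilde O((S+A+S^{1/2}A^{2/3})/\epsilon^2)$. The last term is necessary under the bipartite planted clique conjecture, and it disappears when actions are only added.

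## Introduction

A news service replaces its articles every day, and each article is seen in only a small fraction of the situations where it could be recommended. Such a system can act well only if experience with withdrawn actions transfers to the current ones.

Chandak et al. (2020) introduced the lifelong Markov decision process (L-MDP) to study this kind of transfer. Each action is a label for a hidden point, and the dynamics vary smoothly with that point. Their method alternates between inferring this structure and improving a policy. Their theorems bound approximation error, but not the experience needed to learn, and they list the removal of actions as an open challenge. We address both issues by asking: *how much experience does an agent need to keep up with an action set that is continually replaced?*

The difficulty is circular. Recognizing a useful new action requires knowing how its type behaves across states, and learning that behavior requires recognizing actions of that type. If actions persist, the agent can keep one example and study it at length. If they expire, it cannot.

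We show that very weak knowledge of a type can be amplified across generations of actions. For a bounded number of types, the required lifetime is $\epsilon^{-2}$ times the entry below, up to logarithmic factors.

| | Unrestricted computation | Polynomial time |
|---|---|---|
| Actions only added | $S+A$ | $S+A$ |
| Actions added and removed | $S+A$ | $S+A+S^{1/2}A^{2/3}$ |

Only the necessity of the term $S^{1/2}A^{2/3}$ rests on a conjecture.

## Related Works

Changing action sets appear in mortal bandits (Chakrabarti et al. 2008) and in MDPs with stochastic action sets (Boutilier et al. 2018). Chen and Zhang (2026) allow adversarial action sets and obtain regret of order $\sqrt{SAT}$, ignoring horizon and logarithmic factors. That bound uses no structure and needs a lifetime of order $SA$. Papadimitriou and Peng (2023) study the time needed to update values when an MDP changes.

Hidden structure has been studied mainly for fixed arms in contextual bandits. Wanigasekara and Yu (2019) learn an unknown metric on arms. Lee et al. (2023) and Lu and Zhang (2026) obtain bounds additive in $S$ and $A$ when contexts form a few groups. These methods return to a chosen arm across the context space, which removal prevents. Regression reductions (Foster and Rakhlin 2020) tolerate removal, but multiply the model complexity by the number of available actions. Thuot et al. (2024) show that clustering has no computational gap when items can be resampled at will.

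We borrow several tools. The trade-off between reference data and test data is known from likelihood-free testing (Gerber and Polyanskiy 2024), and splitting heavy states follows Diakonikolas and Kane (2016). Assigning random actions to states at several scales follows Lee et al. (2023). We also use Winnow-style updates (Littlestone 1988), the exponential mechanism (McSherry and Talwar 2007), and fitted value iteration (Munos and Szepesvári 2008). Kong et al. (2020) combine spectral estimates and pairwise clustering for passive meta-learning. Our reduction follows the program of Berthet and Rigollet (2013), using rejection kernels, rotations and Gaussian cloning (Brennan, Bresler, and Huleihel 2018; Brennan and Bresler 2020). To our knowledge, the amplification across expiring actions and the resulting thresholds are new.

## Lifelong Markov Decision Process with Removal

There are $S$ states. The start distribution $d_0$, the reward $\mathcal R(s)\in[0,1]$ and the discount $\gamma<1$ are known. The lifetime has $T\ge2$ episodes and $A$ actions in total. Action $a$ has a hidden point $e_a\in\mathcal E$ and moves the state according to an unknown kernel $P(\cdot|s,e_a)$.

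Each action is available during an interval of episodes. The points and intervals are arbitrary but fixed in advance, so random exogenous arrivals are included. The agent sees the nonempty available set $\mathcal A_\tau$ when episode $\tau$ begins, with no warning of removals. It then chooses a policy $\pi_\tau$ and observes a trajectory started from $d_0$.

Let $v^\pi$ be the expected discounted return, and let $v^*_\tau$ be its maximum over policies on $\mathcal A_\tau$. Episode $\tau$ is a *mistake* if $v^{\pi_\tau}<v_\tau^*-\epsilon$. Exploratory episodes are not exempt. Given $\epsilon,\eta\in(0,1)$, the goal is at most $\eta T$ mistakes in expectation.

We assume that starts are exploratory, in the spirit of Kakade and Langford (2002). For every policy and every state $s$,

$$(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)\le C\,d_0(s).\tag{1}$$

Let $\mathcal N(r)$ be the least number of *cells* in a partition of $\mathcal E$ such that $\max_s\|P(\cdot|s,e)-P(\cdot|s,e')\|_1\le r$ within each cell. Always $\mathcal N(r)\le|\mathcal E|$. Under the $\rho$-Lipschitz condition of Chandak et al. with $\mathcal E\subseteq[0,1]^d$, we have $\mathcal N(r)\le\lceil\rho d/r\rceil^d$. The agent knows $A$, $T$, $C$ and upper bounds on $\mathcal N$.

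## Blessing of Hidden Structure

Define

$$H=\Big\lceil\tfrac1{1-\gamma}\ln\tfrac2{\epsilon(1-\gamma)}\Big\rceil,\qquad \epsilon_0=\frac{\epsilon(1-\gamma)^2}{16CH},\qquad \iota=100\ln T,$$

$$N_0=\mathcal N(\epsilon_0),\qquad\Delta=\epsilon_0/N_0,\qquad r=\Delta^2/\iota^4,\qquad N=\mathcal N(r).$$

**Theorem 1.** *There are an absolute constant $c_0$ and an agent that makes at most $\eta T$ expected mistakes on every schedule of additions and removals, provided*

$$T\ge(NH\iota/\eta)^{c_0}\,(S+A)/\Delta^2 .$$

*Proof.* See Appendix B.

The theorem requires no separation between actions, no minimum lifetime of an action, and no limit on how many are available together. Substituting the bounds on $\mathcal N$ gives the following.

**Corollary 1.** *For finite $\mathcal E$, it suffices that*

$$T\ge\mathrm{poly}\big(|\mathcal E|,C,\tfrac1{1-\gamma},\tfrac1\eta,\ln T\big)\,(S+A)/\epsilon^2 .$$

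*For a $\rho$-Lipschitz structure in $[0,1]^d$, it suffices that*

$$T\ge(S+A)\Big(\frac{dC(1+\rho)\iota}{\epsilon\eta(1-\gamma)}\Big)^{O(d^2)}.$$

The dependence on $S$, $A$ and $\epsilon$ in the first bound is optimal even for a fixed action set.

**Theorem 2.** *There is an absolute $c_1>0$ such that, if $S\ge3$, $A\ge2$, $\epsilon\le1/32$ and $T\le c_1(S+A)/\epsilon^2$, every agent makes at least $T/4$ expected mistakes on some L-MDP with $|\mathcal E|=2$, $C=4$ and $\gamma=1/2$.*

*Proof.* See Appendix C.

## Learning in Polynomial Time

The agent of Theorem 1 averages over exponentially many groupings of past actions. Avoiding this search costs additional experience.

**Theorem 3.** *For finite $\mathcal E$, an agent with running time $T^{O(|\mathcal E|)}$ makes at most $\eta T$ expected mistakes, provided*

$$T\ge\mathrm{poly}\big(|\mathcal E|,C,\tfrac1{1-\gamma},\tfrac1\eta,\ln T\big)\,\frac{S+A+S^{1/2}A^{2/3}}{\epsilon^2}.$$

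*If actions are never removed, a variant needs only $S+A$ in the numerator.*

*Proof.* See Appendix D.

The *bipartite planted clique conjecture* (Brennan and Bresler 2020, Conjecture 2.3) concerns a uniformly random bipartite graph whose sides have polynomially related sizes $m$ and $n$. It asserts that, if $k_m=o(\sqrt m)$ and $k_n=o(\sqrt n)$, no randomized polynomial-time test detects a randomly planted complete $k_m\times k_n$ subgraph with vanishing error.

**Theorem 4.** *Assume this conjecture and fix $p>0$. There is a sequence of parameters with $A\to\infty$, $S=A^{p+o(1)}$ and*

$$T\ge\frac{S^{1/2}A^{2/3}}{\epsilon^2\,\mathrm{polylog}(A)}$$

*for which no polynomial-time agent makes at most $T/10$ expected mistakes on all L-MDPs with $|\mathcal E|=2$, $C=4$ and $\gamma=1/2$.*

*Proof.* See Appendix E.

The gap is polynomial whenever $2/3<p<4/3$. For $S\approx A$, the statistical exponent is $1$ and the polynomial-time exponent is exactly $7/6$.

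## Algorithm

Suppose the agent has stored $g$ batches of data from actions in one cell. Even if this is far too little to estimate the cell's dynamics, it allows another member to be recognized at a cost proportional to $1/g$. A fixed budget can then examine a fraction of the new actions proportional to $g$. Each recognition supplies another batch, so $g$ grows exponentially for as long as the cell is being missed. The algorithm arranges this without knowing the cells.

**Modules.** The agent runs $H$ modules. In episode $\tau$, module $h$ receives a function $V_\tau=V_{\tau,h-1}$ with values in $[0,1]$, where $V_{\tau,0}=0$. Its target is $q(s,a)=\sum_{s'}P(s'|s,e_a)V_\tau(s')$.

The module holds forecasts $\hat q(\cdot,b)$ for a few available actions $b$, called *representatives*. It selects at most $N_0$ of them to maximize $\mathbf E_{d_0}\max_b\hat q(s,b)$. It outputs the greedy rule $\pi_h$ on this selection and

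$$V_{\tau,h}(s)=(1-\gamma)\mathcal R(s)+\gamma\,\hat q(s,\pi_h(s)).$$

If it has no forecasts, it outputs zero and any available action. The agent executes $\pi_H,\dots,\pi_1$ in order and then acts arbitrarily.

**Schedule.** Let $\theta=\eta/(HN\iota^2)$, and let $K$ be the least power of two above $N^2\iota^4/\theta^2$. Put

$$\Gamma=KHN^2\iota^3/\theta,\qquad \kappa=\theta T\Delta^2/(\Gamma A).$$

Each module has one *process* for each power of two $\ell<T$. Episodes are dealt to all processes in rotation. A process may use its own episode to take a *sample*, by choosing the first action and recording the first transition. It uses no other data.

A process cuts time into *windows* of length $\ell$. The *cohort* of a window consists of the actions that arrived in the preceding window. Put $L=\lfloor\ell/\Gamma\rfloor$. A window is *served* if its cohort has between $1$ and $\bar k=L\Delta^2/\kappa$ members. Served windows are cut into $K$ equal *slots*. Let $z$ be the least power of two that is at least $\max\{1,\iota^3S/(L\Delta^2)\}$, and let

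$$m_g=\lceil\iota^{16}\Delta^{-2}\max\{1,z/g\}\rceil .$$

**Sketches.** Using its own randomness, the agent splits each start state $s$ into $\lfloor Sd_0(s)\rfloor+1$ equally likely *bins*. There are between $S$ and $2S$ bins $x$, each of probability $\nu(x)\le1/S$. Write $\langle u,u'\rangle=S^{-1}\sum_xu(x)u'(x)$, and normalize $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way. Thus $\|u\|_1\le\sqrt2\|u\|_2$.

For a given $V$, put $f_a(x)=S\nu(x)q(x,a)\in[0,1]$. Then $\|f_a-f_b\|_1=\mathbf E_{d_0}|q(s,a)-q(s,b)|$. The *sketch* of $n$ samples $(x_i,s_i')$ is the unbiased estimate

$$\hat f(x)=\frac Sn\sum_iV(s_i')\,\mathbf 1\{x_i=x\}.$$

A *batch* is $L$ samples of one action. Each process numbers and stores its batches. For $G\subseteq[T]$, let $\varphi_G$ be the sketch of the batches in $G$, or zero if one of them does not yet exist. Always $\|\varphi_G\|_1\le1$.

**Experts.** For each $g\in\{1,2,4,\dots,z\}$, the process keeps weights on ordered pairs of $g$-subsets of $[T]$. It keeps separate weights on $z$-subsets for forecasting. All weights start uniform.

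A *query* gives each expert a positive score and returns the weighted average $Z$. An *update* multiplies each weight by $1+T^{-4}\sum(\text{score}/Z)$, summed over the queries since the last update, and then normalizes.

**A slot.** The *pool* consists of the $k$ cohort members available when the slot begins. Let $\mathcal V$ contain all inputs $V_\tau$ received up to that time, and put $\psi(y)=\exp(\min\{\max\{y,0\},\iota/4\})$. The process starts a new list of representatives with one uniform pool member. It then makes $N$ *attempts*, each with the following steps. Every *trial* $j$ below examines an independent uniform pool member $a_j$.

1. **Reference.** Take $2L$ fresh samples of each representative $b$. Sketches of $b$ in steps 2 and 3 use these samples.

2. **Level-$g$ trials.** For each $g$, run $\lfloor L/m_g\rfloor$ trials. Let $\hat f_{a_j}$ and $\hat f_b$ be sketches of $m_g$ samples each. For every $b$ and $V\in\mathcal V$, make a query in which expert $(G,G')$, with $u=\varphi_G-\varphi_{G'}$, scores
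$$\psi\Big(\frac{\langle\hat f_{a_j}-\hat f_b,u\rangle}{\sigma(u)}\Big),\qquad\sigma(u)=r+\iota\Big(\frac{\|u\|_2}{\sqrt{m_g}}+\frac{\|u\|_\infty}{m_g}\Big).$$
Call the result $Z(j,b,V)$.

3. **Self-trials.** If $m_1\le L$, run $n_0$ trials, where $n_0$ is the largest power of two at most $L/m_1$. For each power of two $R\le\min\{n_0,S\}$, divide these trials into groups of $R$. For each group, partition the bins uniformly at random into $R$ nearly equal blocks, one per trial. Put $n=Rm_1$ and take $2n$ samples, playing $a_j$ whenever the start bin lies in its block $U$. From two disjoint sets of $n$ samples, form
$$\hat W=\big\langle(\hat f_{a_j}-\hat f_b)\mathbf 1_U,\ \hat f'_{a_j}-\hat f'_b\big\rangle,\qquad\sigma_R=\frac rR+\iota^4\Big(\frac{\sqrt{S/R}}n+\frac S{n^2}\Big).$$
Set $Z(j,b,V)=\max_R\psi(\hat W/\sigma_R)$.

4. **Admission.** Let $Z_j=\min_b\max_VZ(j,b,V)$. Choose trial $j$ with probability proportional to $Z_j$, or nobody with probability proportional to $T^3$. The chosen action becomes a representative.

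5. **Storage.** Store one batch of each representative and one *blind* batch of a uniform pool member. Update the trial weights.

All steps follow a fixed timetable, padded where necessary. A request for a removed action wastes its turn. An incomplete trial has $Z_j=0$, and an incomplete batch is discarded.

**Forecasts.** After the attempts, take $L$ further samples of each representative $b$. In each remaining episode $\tau$ of the slot, make a query in which the candidate $\varphi=\min\{\varphi_G,S\nu\}$ scores

$$\exp\Big(-\tfrac18\sum_{i\le L}\big[\|\varphi\|_2^2-2\varphi(x_i)V_\tau(s_i')\big]\Big).$$

Let $\hat\varphi_b$ be the mean of the candidates under probabilities proportional to weight times score. Set $\hat q(s,b)=\sum_{x\text{ in }s}\hat\varphi_b(x)/(Sd_0(s))$, with $0/0=0$. Update the forecasting weights when the slot ends.

There are at most $H\iota$ processes, and a slot uses $O(N(N+\iota)L)$ samples. Sampling therefore ends within the first $\theta$ fraction of the slot.

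## Discussion and Conclusion

Hidden structure lets an agent pay once for the states and then only a small amount for each new action, even if every action expires. Removal leaves the statistical threshold unchanged but, under the planted clique conjecture, raises the polynomial-time threshold.

The results have limits. The schedule cannot react to the agent, and condition (1) is assumed. The polynomial factors are large, and we do not claim that the dependence on $\epsilon$ is optimal for a continuum $\mathcal E$. Theorem 4 is proved at $\epsilon\approx S^{-1/4}$. Our guarantee gives average regret at most $\epsilon+\eta/(1-\gamma)$, but whether regret of order $\sqrt{(S+A)T}$ is attainable under removal remains open.

---

# Supplementary Material

## A: Preliminary

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Taking $c_0$ large makes $\iota$ exceed any given constant and ensures $\kappa\ge\iota^{18}$. It also makes $T$ exceed $S$, $A$, $N$, $H$, $1/\Delta$ and $z$. In a served window, $L\Delta^2\ge\kappa k$.

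"With high probability" (w.h.p.) means failure probability $O(e^{-\iota/4})$ per elementary event. We use at most $T^{10}$ such events. Their failure contributes $o(1)$ to every count below, even after summing over attempts, trials and actions, so we omit these terms.

Fix a module. Its inputs depend only on earlier modules, whose samples are independent of its own. We condition on the whole input sequence $(V_\tau)$.

Fix a partition into $N$ cells of diameter at most $r$, and let $f_c$ correspond to a chosen point of cell $c$. For an action $a$ in $c$, both $\|f_a-f_c\|_\infty$ and $\|f_a-f_c\|_1$ are at most $r$.

**Lemma 1.** *Let $\hat f=S\sum_iw_iV(s_i')\mathbf 1_{x_i}$, with fixed weights $0\le w_i\le1/n$ summing to one. Suppose the action $a_i$ is chosen before sample $i$ is drawn, and put $\bar f=\sum_iw_if_{a_i}$. For fixed $u$, w.h.p.,*

$$|\langle\hat f-\bar f,u\rangle|\le\iota\big(\|u\|_2/\sqrt n+\|u\|_\infty/n\big).\tag2$$

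*For a fixed set $U$ of at most $3S/R$ bins, where $1\le R\le n$, w.h.p.,*

$$\|\hat f\|_\infty=O(\iota)(1+S/n),\qquad\|(\hat f-\bar f)\mathbf 1_U\|_2=O(\iota)\sqrt{S/(Rn)}.\tag3$$

*Proof.* The inner product in (2) is a martingale with increments at most $2\|u\|_\infty/n$ and total conditional variance at most $\|u\|_2^2/n$. Freedman's inequality (Freedman 1975) gives (2) with failure probability at most $2e^{-\iota/2}$.

Taking $u=S\mathbf 1_x$ gives $|\hat f(x)-\bar f(x)|\le\iota(\sqrt{S/n}+S/n)$. This proves the first part of (3), and the second part when $n\ge S$. When $n<S$, (2) gives $\langle\hat f,\mathbf 1_U\rangle=O(\iota/R)$. Now use $\|\hat f\mathbf 1_U\|_2^2\le\|\hat f\|_\infty\langle\hat f,\mathbf 1_U\rangle$ and $\|\bar f\mathbf 1_U\|_2^2\le3/R$. ∎

Call $\hat f$ a *$g$-sketch of $c$* if $\|\bar f-f_c\|_2\le\Delta/40$ and Lemma 1's bounds hold with $n=gL$, for $U$ the set of all bins ($R=1$) and for every $u=f_{c'}-f_{c''}$. Whether a batch is among the first $g$ from cell $c$ is determined before it is sampled. Hence, w.h.p., those batches give a $g$-sketch of $c$ for every $V_\tau$, once they exist.

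**Lemma 2.** *Let $\hat W$ be the statistic of step 3, formed from independent $n$-sample sketches of $a$ and $b$. Suppose $|U|\le3S/R$ and $R\le\min\{n,S\}$. With $W=\|(f_a-f_b)\mathbf 1_U\|_2^2$, w.h.p.,*

$$|\hat W-W|\le W/\iota+\iota^4\big(\sqrt{S/R}/n+S/n^2\big).$$

*Proof.* Let $u=(\hat f_a-\hat f_b)\mathbf 1_U$. Lemma 1 gives

$$|\langle u,f_a-f_b\rangle-W|\le2\iota(\sqrt{W/n}+1/n),$$

$$\|u\|_2\le\sqrt W+O(\iota)\sqrt{S/(Rn)},\qquad\|u\|_\infty=O(\iota)(1+S/n).$$

Condition on $u$ and apply (2) to the second pair of sketches. The total error is $O(\iota\sqrt{W/n})+O(\iota^2)(\sqrt{S/R}/n+S/n^2)$. The first term is at most $W/\iota+O(\iota^3/n)$. ∎

An expert is *overlooked* in an update if it scored at least $T^4Z$ in one of that update's queries.

**Lemma 3.** *In a family of $M$ experts, each is overlooked in at most $\log_2(eM)$ updates.*

*Proof.* There are at most $T$ updates, each with at most $T^3$ queries. Without normalization, the total weight stays below $(1+1/T)^T\le e$. An overlooked expert's weight at least doubles. ∎

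**Lemma 4.** *Consider a forecast query for $b$. Suppose a candidate, specified before the forecast samples are drawn, comes from a $g$-sketch of the cell of $b$ with $g\ge z$. W.h.p., if it scores at most $e^\iota Z$, then $\mathbf E_{d_0}|\hat q(s,b)-q(s,b)|\le\Delta$.*

*Proof.* Write $\delta_\varphi=\|\varphi-f_b\|_2$. Truncation at $S\nu$ cannot increase this distance, so the specified candidate $\varphi^*$ has $\delta_{\varphi^*}\le\Delta/4$.

For one sample, let $\xi=\|\varphi\|_2^2-\|f_b\|_2^2-2(\varphi-f_b)(x)V(s')$. It has mean $\delta_\varphi^2$ and variance at most $4\delta_\varphi^2$, and it lies within $4$ of its mean. From $e^y\le1+y+y^2$ for $|y|\le1/2$,

$$\mathbf Ee^{-\xi/8}\le e^{-\delta_\varphi^2/16},\qquad\mathbf Ee^{\xi/8}\le e^{3\delta_\varphi^2/16}.$$

Let $p$ denote the weights. Markov's inequality gives, w.h.p.,

$$\sum_\varphi p(\varphi)\frac{\mathrm{score}(\varphi)}{\mathrm{score}(f_b)}e^{L\delta_\varphi^2/16}\le e^\iota,\qquad\frac{\mathrm{score}(f_b)}{\mathrm{score}(\varphi^*)}\le e^{\iota+3L\delta_{\varphi^*}^2/16}.$$

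Multiply these bounds with $\mathrm{score}(\varphi^*)/Z\le e^\iota$ and apply Jensen's inequality. This yields $\|\hat\varphi_b-f_b\|_2^2\le3\delta_{\varphi^*}^2+48\iota/L\le\Delta^2/2$. The forecast error is at most $\|\hat\varphi_b-f_b\|_1\le\Delta$. ∎

## B: Sub-Optimality

Two cells are *far* if $\|f_c-f_{c'}\|_1>\Delta$ for some $V\in\mathcal V$. We first show that trials treat members of a cell alike, and then that they recognize far cells.

**Lemma 5.** *W.h.p., every complete trial $j$ on an action of cell $c$ has $Z_j$ within a constant factor of a number $Z_j^\circ(c)$. This number depends only on $c$, the history before the attempt, and the random blocks. It equals $1$ if $c$ contains a representative.*

*Proof.* For a representative $b$ in cell $c'$, put $D=f_c-f_{c'}$. Define $Z_j^\circ(c)$ by replacing the statistics in steps 2 and 3 with $\langle D,u\rangle$ and $\|D\mathbf 1_U\|_2^2$. The last claim is then immediate.

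In step 2, (2) and $\|u\|_1\le2$ show that the replacement changes the statistic by at most $6\sigma(u)$, except with probability $4e^{-\iota/2}$ for each expert. By Markov's inequality, w.h.p. the exceptional experts have total weight at most $e^{-\iota/4}$. Since $1\le\psi\le e^{\iota/4}$, the two averages agree within a constant factor.

In step 3, $|W-\|D\mathbf 1_U\|_2^2|\le12r/R\le12\sigma_R$. If $W\le\iota\sigma_R$, Lemma 2 gives $|\hat W-W|\le2\sigma_R$. Otherwise both $W/\sigma_R$ and $\hat W/\sigma_R$ exceed $\iota/4$. Minima and maxima preserve the constant factor. ∎

**Lemma 6.** *Let $a$ lie in $c$ and let the representative $b$ lie in $c'$. Suppose $V$ witnesses that these cells are far. W.h.p., in complete trials on $a$:*

*(a) a self-trial has $Z(j,b,V)=e^{\iota/4}$;*

*(b) in a level-$g$ trial, the difference $u$ of previously specified $g$-sketches of $c$ and $c'$ scores $e^{\iota/4}$.*

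*Proof.* (a) Let $D=f_a-f_b$, so $\|D\|_1\ge\Delta/2$. Put $\beta(y)=|\{x:|D(x)|\ge y\}|/S\le2$. Some $y\in(0,1]$ satisfies $y\beta(y)\ge\Delta/\iota$. Otherwise,

$$\|D\|_1=\int_0^1\beta(y)\,dy\le\Delta/4+(\Delta/\iota)\ln(8/\Delta)<\Delta/2.$$

Fix this $y$ and write $\beta=\beta(y)$. Let $R$ be the largest power of two at most $\min\{n_0,\max\{1,\beta S/\iota^2\}\}$. W.h.p. the trial's block contains at least $\beta S/(4R)$ bins with $|D|\ge y$. This is trivial for $R=1$, and otherwise follows from the hypergeometric Chernoff bound. Hence

$$RW\ge y^2\beta/4\ge\Delta^2/(4\iota^2\beta).$$

Next, $S/R\le\max\{2Sm_1/L,\,2\iota^2/\beta\}$. Using $S/L\le z\Delta^2$ and $\Delta/\iota\le\beta\le2$, we get $\sqrt{S/R}/m_1=O(\Delta^2/(\iota^8\beta))\le1$. Therefore

$$R\sigma_R=r+\iota^4\Big(\frac{\sqrt{S/R}}{m_1}+\frac{S/R}{m_1^2}\Big)=O\Big(\frac{\Delta^2}{\iota^4\beta}\Big).$$

So $W/\sigma_R=\Omega(\iota^2)$, and Lemma 2 gives the claim.

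(b) Let $D=f_c-f_{c'}$, $\delta=\|D\|_2\ge\Delta/\sqrt2$ and $n=gL$. By the definition of a $g$-sketch,

$$\langle D,u\rangle\ge\delta^2-\delta\Delta/20-2\iota(\delta/\sqrt n+1/n)\ge\delta^2/2 .$$

Also $\|u\|_2\le2\delta+O(\iota)\sqrt{S/n}$ and $\|u\|_\infty=O(\iota)(1+S/n)$. Since $S/n\le\Delta^2z/g$, the choice of $m_g$ gives $\sigma(u)=O(\delta^2/\iota^4)$. The observed statistic is w.h.p. within $6\sigma(u)$ of $\langle D,u\rangle$. ∎

Call a process *ready* in episode $\tau$ if it is not in a sampling period and each available member $a$ of its cohort has an available representative $b$ such that, for $V_\tau$,

$$\|f_a-f_b\|_1\le\Delta+2r,\qquad\mathbf E_{d_0}|\hat q(s,b)-q(s,b)|\le\Delta .$$

We also require the second bound for all its other current forecasts.

**Lemma 7.** *A process fails to be ready in $O(N\theta T)$ episodes in expectation.*

*Proof.* **Step 1: deterministic exclusions.** An unserved window with $k\ge1$ cohort members has length at most $2\Gamma\kappa k/\Delta^2$. Cohorts are disjoint, so these windows cover at most $2\theta T$ episodes. Sampling periods and a final partial slot cover $O(\theta T)$ episodes.

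A *survivor* is a pool member available throughout the slot. A slot is *stable* if, in every cell, at least a $1-\theta$ fraction of the pool members survive. Pools only shrink within a window. So each window has at most $N(1+\theta^{-1}\ln A)\le\theta K$ unstable slots, which we exclude.

We also exclude the at most $N^2$ slots during which some pair of cells first satisfies $\|f_c-f_{c'}\|_1>\Delta$. In the remaining slots, cells that are not far at the start stay within $\Delta$ for every input of the slot.

**Step 2: representatives survive.** Call a list of representatives *clean* if they are survivors in distinct cells. The initial list is clean with probability at least $1-\theta$.

Condition on the history before an attempt with a clean list. By Lemma 5, it admits a member of an already represented cell with probability $O(T^{-2})$. Let $Z_{-j}=\sum_{i\ne j}Z_i$. The choice $a_j$ is independent of $(Z_{-j},Z_j^\circ(c))$. By Lemma 5, the admission probability of any member of $c$ is therefore at most a constant times

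$$\frac1k\sum_j\mathbf E\,\frac{Z_j^\circ(c)}{T^3+Z_j^\circ(c)+Z_{-j}}.$$

For a survivor, it is also at least a constant times this quantity. By stability, a non-survivor is admitted with probability $O(\theta)$. Thus the list stays clean throughout the slot with probability $1-O(N\theta)$.

**Step 3: missing cells are found.** Call a list *deficient* if some cell in the pool is far from the cells of all representatives. A *failure* is an attempt that starts with a clean, deficient list and admits nobody. A list that stays clean receives at most $N-1$ admissions in $N$ attempts. So if it ends deficient, the slot contains a failure.

At most $Nz$ attempts start with a clean list in which some representative's cell has fewer than $z$ batches, because each such attempt adds one. Consider any other attempt with a clean, deficient list, and condition on its history. Choose a missing cell $c$ and a survivor $a$ in it.

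If $c$ has no batch, put $g=0$ and call the self-trials *matching*. Otherwise let $g$ be the largest power of two that exceeds neither $z$ nor the number of batches of $c$, and call the level-$g$ trials matching. Put $\bar g=\max\{g,1\}$.

Let $O_g$ be the event that an expert formed from the first $g$ batches of two cells is overlooked in this attempt, with $O_0=\emptyset$. By Lemma 3, $O_g$ occurs in at most $N^2g\iota$ attempts. Outside $O_g$, Lemma 6 shows that every matching trial on $a$ has $Z_j\ge T^5$. We claim that

$$\frac{\bar g}{2z}\Pr(\text{failure})\le\Pr(\text{a batch of }c\text{ is stored})+\iota\Pr(O_g).\tag4$$

If $m_{\bar g}>L$, the blind batch is taken from $a$ with probability $1/k\ge\kappa/(m_{\bar g}\Delta^2)\ge\bar g/z$, which proves (4).

Otherwise there are at least $L/(2m_{\bar g})\ge\iota k\bar g/z$ matching trials. For each of them, the independence of $a_j$ and $Z_{-j}$ gives

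$$\Pr(j\text{ is chosen},\,a_j=a)\ge\frac1k\,\mathbf E\frac{T^3}{2T^3+Z_{-j}}-\Pr(a_j=a,\,Z_j<T^5).$$

The first term on the right is at least $\Pr(\text{failure})/(2k)$. Sum over the matching trials, keeping only $k$ of them if there are more. W.h.p. at most $\iota$ of those kept examine $a$, so the subtracted terms total at most $\iota\Pr(O_g)$. Admitting $a$ stores a batch of $c$. This proves (4).

For $g<z$, at most $N\bar g$ attempts with this value of $g$ store a batch of their chosen cell. Summing (4) therefore bounds their expected number of failures by $O(zN^2\iota^2)$.

For $g=z$, there are at least $\iota k$ matching trials, so w.h.p. one examines $a$. Then $\Pr(\text{failure})\le\Pr(O_z)+T^{-2}$. Over all values of $g$, the expected number of failures is $O(zN^2\iota^3)$.

**Step 4: forecasts.** At most $Nz$ slots end with a clean list in which some representative's cell has fewer than $z$ batches. By Lemma 3, the forecasting expert made of a cell's first $z$ batches is overlooked in at most $Nz\iota$ slots, over all cells. In the remaining slots, Lemma 4 applies.

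Steps 3 and 4 lose $O(zN^2\iota^3)$ slots. A slot has length at most $\min\{T/K,2\Gamma L\}$, and $z\le2+2\iota^3S/(L\Delta^2)$. These slots cover

$$O(N^2\iota^3)\big(T/K+\Gamma\iota^3S/\Delta^2\big)\le\theta T$$

episodes, by the choice of $K$ and the hypothesis on $T$. ∎

**Proof of Theorem 1.** Discard the episodes in which an action arrives or some process is not ready. Their expected number is at most $A+O(H\iota N\theta T)\le\eta T$. We show that no other episode $\tau$ is a mistake.

Every available action arrived before $\tau$. The smallest dyadic interval containing both its arrival and $\tau$ has them in different halves. Hence the action belongs to a current cohort in every module.

Fix a module. Partition $\mathcal E$ into $N_0$ cells of diameter $\epsilon_0$, pick one available action from each occupied cell, and take their representatives. This selection is feasible, so the module's selection satisfies

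$$\mathbf E_{d_0}\hat q(s,\pi_h(s))\ge\mathbf E_{d_0}\max_aq(s,a)-\epsilon_0-N_0(2\Delta+2r)\ge\mathbf E_{d_0}\max_aq(s,a)-5\epsilon_0 .$$

It uses at most $N_0$ forecasts. Therefore

$$\mathbf E_{d_0}|\hat q-q|(s,\pi_h(s))\le\epsilon_0,\qquad\mathbf E_{d_0}\big[\max_aq(s,a)-q(s,\pi_h(s))\big]\le6\epsilon_0.\tag5$$

Index $q$ and $\hat q$ by the module. For any policy on $\mathcal A_\tau$, telescoping gives

$$(1-\gamma)\,\mathbf E\sum_{t<H}\gamma^t\mathcal R(s_t)-\mathbf E_{d_0}V_{\tau,H}=\sum_{t<H}\gamma^{t+1}\mathbf E\big[q_{H-t}(s_t,a_t)-\hat q_{H-t}(s_t,\pi_{H-t}(s_t))\big].$$

Apply this to an optimal policy and to the executed policy, and subtract. By (1), $\gamma^t\Pr(s_t=s)\le Cd_0(s)/(1-\gamma)$. Both integrands in (5) are nonnegative, so

$$(1-\gamma)(v_\tau^*-v^{\pi_\tau})\le\gamma^H+\frac{8CH\epsilon_0}{1-\gamma}\le(1-\gamma)\epsilon.\qquad∎$$

## C: Statistical Lower Bound

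Both lower bounds use the following family. There are $m$ *contexts* and two absorbing states $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere, and $\gamma=1/2$. The start distribution gives mass $1/(2m)$ to each context and $1/4$ to each absorbing state, so (1) holds with $C=4$.

From context $i$, an *inert* action leads to $\oplus$ with probability $1/2$, and an *active* action does so with probability $1/2+\chi_i$. Otherwise the next state is $\ominus$. If a policy plays an active action at $i$ with probability $p_i$, then

$$v^\pi=v_0+\frac1{2m}\sum_ip_i\chi_i,\tag6$$

where $v_0$ does not depend on the policy.

**Proof of Theorem 2.** Take $m=S-2$ and keep all actions available throughout. Both cases are standard testing arguments.

If $A\ge S$, set $\chi_i=8\epsilon$ and make one uniformly random action active. To avoid a mistake, a policy must play it with average probability at least $3/4$, and a policy can do this for only one action. The average KL divergence from the all-inert history is $O(T\epsilon^2/A)$. By Pinsker's inequality, an episode avoids a mistake with probability at most $1/A+O(\sqrt{c_1})\le3/4$.

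If $S>A$, fix the active action and draw independent uniform signs for $\chi_i=\pm8\epsilon$. Flipping one sign changes the history by KL divergence $O(T\epsilon^2/S)$. For small $c_1$, the policy's probability of a wrong choice, averaged over contexts, therefore has expectation at least $0.45$. It exceeds $1/4$ with probability more than $1/4$. By (6), the episode is then a mistake. ∎

## D: Polynomial-Time Adaptation

We prove Theorem 3, treating arithmetic as exact. Use singleton cells, so $N=N_0=|\mathcal E|$, and set $\iota=100N\ln T$. Each batch now has three independent parts of $L$ samples.

Replace the functions $\varphi_G$ by a family of at most $T^{9N}$ convex combinations of third-part sketches. The family is recomputed from the stored batches for each $g$ and $V$. Use uniform weights on its pairs for trials and on its members for forecasts, with no updates.

Lemmas 4–6 still apply. If the family contains the needed $g$-sketches, a matching trial has $Z_j\ge e^{\iota/4}T^{-18N}\ge T^5$. Every forecast candidate scores at most $T^{9N}Z\le e^\iota Z$. It therefore suffices to construct the families in time $T^{O(N)}$.

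### Long slots: $L\Delta^2\ge\iota^5\sqrt S$

For batches $i$ and $i'$, compute $\hat W(i,i')$ from their first two parts, over all bins. Regard the batches of each cell as an independent sequence drawn in advance. Lemma 2 and a union bound show that, w.h.p., $|\hat W-W|\le W/\iota+\Delta^2/4000$ for all pairs.

For each $i$, include the average third-part sketch of the first $g$ batches $i'\ge i$ with $\hat W(i,i')\le\Delta^2/4000$, or zero if there are fewer.

Take $i$ to be the first batch of cell $c$. Every batch of $c$ passes this test, and every passing batch has mean within $\Delta/40$ of $f_c$. Passing is decided before the third part is drawn, so Lemma 1 applies. The family thus contains a $g$-sketch of every cell with at least $g$ batches. Appendix B applies with the events $O_g$ empty.

### Short slots: $L\Delta^2<\iota^5\sqrt S$

**Lemma 8.** *Consider $n\le T$ independent batches from fixed cells, and put*

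$$\omega=(n+N+\sqrt{nS})/L+S/L^2 .$$

*If $g\ge\iota^3\omega/\Delta^2$, one can compute in time $T^{O(N)}$ a family of at most $T^{9N}$ functions that w.h.p. contains a $g$-sketch of every cell with at least $g$ batches.*

*Proof.* Let $\mathbf F$ have the batch means as rows. Let $\mathbf E$ and $\mathbf E'$ have the centered sketches of the first and second parts as rows. Divide all rows by $\sqrt S$, so that Euclidean norms agree with $\|\cdot\|_2$.

The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) concerns independent centered $d_1\times d_2$ matrices $X_l$ of norm at most $B$. With $v$ the larger of $\|\sum_l\mathbb E X_lX_l^\top\|$ and $\|\sum_l\mathbb EX_l^\top X_l\|$, it states that

$$\Pr\Big(\Big\|\sum_l X_l\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2}{2v+2By/3}\Big).$$

Apply it with one term per sample. For a fixed matrix $\mathbf Q$ with rows $Q_x$, w.h.p.,

$$\|\mathbf E\mathbf Q\|=O(\iota)\Big(\frac{\sqrt n\,\|\mathbf Q\|+\|\mathbf Q\|_F}{\sqrt L}+\frac{\sqrt S\max_x\|Q_x\|}L\Big).\tag7$$

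The same holds for $\mathbf E'$. If $\mathbf Q$ projects onto the row space of $\mathbf F$, which has dimension at most $N$, then (7) is $O(\iota\sqrt\omega)$.

Taking $\mathbf Q$ to be the identity gives $\|\mathbf E'\|=O(\iota)\sqrt{(n+S)/L}$. Taking it to be a coordinate vector bounds each column of $\mathbf E'$ by $O(\iota)(\sqrt{n/L}+\sqrt S/L)$. By (3), $\|\mathbf E'\|_F=O(\iota)\sqrt{nS/L}$. Conditioning on $\mathbf E'$ and taking $\mathbf Q=\mathbf E'^\top$ now gives $\|\mathbf E\mathbf E'^\top\|=O(\iota^2\omega)$.

The observable matrix $\mathbf M=(\mathbf F+\mathbf E)(\mathbf F+\mathbf E')^\top$ differs from $\mathbf E\mathbf E'^\top$ by rank at most $2N$. Its singular values after the first $2N$ are therefore $O(\iota^2\omega)$. Let $\Pi$ give the coordinates along its top $2N$ right singular vectors, or along all of them if $n<2N$.

For each point $y$ of a grid of mesh $T^{-4}$ in the corresponding cube, with coordinates in $[-1,1]$, solve the linear feasibility problem

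$$0\le\alpha_i\le1/g,\qquad\textstyle\sum_i\alpha_i=1,\qquad\|\Pi\alpha-y\|_\infty\le T^{-4}.$$

For one solution, if any exists, include the $\alpha$-weighted average of the third-part sketches. Otherwise include zero.

Let $\alpha^*$ be uniform on $g$ batches of $c$. It is feasible for some $y$. Let $\alpha$ be the solution found for that $y$, and put $\zeta=\alpha-\alpha^*$. Then $\|\zeta\|^2\le4/g$ and $\|\Pi\zeta\|_\infty\le2T^{-4}$. Since $\|\mathbf M\|\le nS\le T^2$,

$$\zeta^\top\mathbf M\zeta\le O(\iota^2\omega/g)+1/T .$$

Expanding $\mathbf M$ instead gives

$$\zeta^\top\mathbf M\zeta\ge\|\mathbf F^\top\zeta\|^2-O(\iota\sqrt{\omega/g})\,\|\mathbf F^\top\zeta\|-O(\iota^2\omega/g).$$

Hence $\|\mathbf F^\top\zeta\|^2=O(\iota^2\omega/g+1/T)\le(\Delta/40)^2$. The third parts are independent of $\alpha$, so Lemma 1 completes the proof. ∎

Let $n_s=KT/\ell$, which bounds the number of slots. Put

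$$g_1=\lceil\theta n_s/(N\bar k)\rceil,\qquad g_2=\lceil\theta n_s/N\rceil\ge g_1 .$$

Run only level-$g_1$ trials, using Lemma 8 on the blind batches. For forecasts, use Lemma 8 with $g_2$ on the representatives' batches. Blind actions are chosen independently of all data, and the representatives' batches never influence admissions. In both cases the batches are therefore independent given their cells.

To check the parameters, write $\mathsf T=T\Delta^2$ and $\mathsf L=L\Delta^2$. Let $\lesssim$ and $\gtrsim$ hide fixed powers of $NH\iota/\eta$. Let $\gg$ mean larger by a power that can be made arbitrarily large through the polynomial in Theorem 3. Since $\kappa\gtrsim\mathsf T/A$ and $\mathsf L\lesssim\sqrt S$, the hypothesis gives

$$\mathsf T\gg S,\qquad\kappa\gg1,\qquad\mathsf T\kappa^2\gtrsim\mathsf T^3/A^2\gg S^{3/2}\gtrsim S\mathsf L .$$

The last relation is the only use of the term $S^{1/2}A^{2/3}$. We also have $n,N\le\mathsf T/\mathsf L$, $\;n_s,g_2\gtrsim\mathsf T/\mathsf L$ and $g_1\gtrsim\mathsf T\kappa/\mathsf L^2$. Consequently:

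- $\omega/\Delta^2\lesssim(\mathsf T+\sqrt{\mathsf TS\mathsf L}+S)/\mathsf L^2\ll g_1$, so Lemma 8 applies to both families.
- $m_{g_1}\Delta^2\lesssim1+S\mathsf L/(\mathsf T\kappa)\ll\kappa$, so every attempt has at least $\iota k$ trials.
- $g_2\ge z$ and $N\bar k\le\theta n_s$.

Suppose a cell in the pool of a stable slot has fewer than $g_1$ blind batches. The slot adds one with probability at least $1/\bar k$. The expected number of such slots is at most $N\bar kg_1\le2\theta n_s$.

In the other stable slots, an attempt with a clean, deficient list w.h.p. examines a surviving member of a missing cell. It therefore fails with probability $O(T^{-2})$. At most $Ng_2\le2\theta n_s$ slots with clean lists lack the batches needed for forecasting. These bounds replace Steps 3 and 4 of Lemma 7, and the rest of Appendix B is unchanged.

### No removal

Use one process per module and one window of length $T$, with all available actions as the pool. The window is served because $A\le\bar k$. A lifetime of the stated order with numerator $S+A$ makes the slots long. Exclude also the at most $N$ slots in which a cell first appears. The long-slot argument then applies. ∎

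## E: Computational Lower Bound

We prove Theorem 4. Let $m$ be a power of two, and set

$$n=\lceil m^{2/(3p)}\rceil,\quad\lambda=\lceil\ln m\rceil,\quad k_m=\lfloor\sqrt m/\lambda\rfloor,\quad k_n=\lfloor\sqrt n/\lambda\rfloor,\quad k=\lceil\lambda^2n/k_n\rceil .$$

We turn a successful agent into a test for a planted subgraph with row set $I$ and column set $J$.

**From the graph to biased bits.** Let $\mu=1/\lambda$, and let $\phi_\mu$ be the normal density with mean $\mu$ and variance one. Replace each present edge by a draw from $\phi_\mu$. Replace each absent edge by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, using rejection sampling. We have $\phi_\mu\le2\phi_0$ below $\lambda\ln2$. A fair edge therefore becomes standard normal up to total variation $e^{-\Omega(\lambda^2)}$, which is negligible over the whole matrix.

Multiply the rows by independent random signs, and then apply the normalized $m\times m$ Hadamard matrix. The noise remains independent and standard normal. Columns in $J$ now share a mean vector $y$, and all other columns have mean zero.

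We have $\sum_iy_i^2=\mu^2k_m$. By Hoeffding's inequality, $\max_i|y_i|\le\mu\lambda\sqrt{k_m/m}\le1$ with probability $1-o(1)$. On that event,

$$\frac1m\sum_i|y_i|\ge\lambda^{-2}\sqrt{k_m/m}.$$

Let $M=\lambda^5$. From each entry $X$, form the $M$ variables $X/\sqrt M+\xi_l-\bar\xi$, where the $\xi_l$ are fresh standard normals with average $\bar\xi$. These variables are independent with unit variance. Their signs are fair bits outside $J$. In $J$ they have bias $\chi_i=\Phi(y_i/\sqrt M)-1/2$, where $\Phi$ is the normal distribution function. Thus

$$\bar\chi:=\frac1m\sum_i|\chi_i|\ge\chi_0:=\frac{\sqrt{k_m/m}}{5\lambda^2\sqrt M}.$$

Divide each entry's bits into $\lambda$ stacks of size $\lambda^4$, one for each of $\lambda$ independent runs.

**One run.** Use the family of Appendix C with the $2m$ contexts $(i,\pm)$. There are $n$ periods of $m$ episodes each. Every period has $k$ fresh actions, which are removed when it ends. Set $\epsilon=\chi_0/16$. Then

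$$S=2m+2,\qquad A=nk=\tilde\Theta(n^{3/2}),\qquad T=nm,\qquad T\epsilon^2=\tilde\Theta(n\sqrt m)=\tilde\Theta(S^{1/2}A^{2/3}).$$

Secretly assign each action an independent uniform column. When an action with column $j$ is played at $(i,\pm)$, read the next bit of stack $(i,j)$ and flip it if the context has sign $-$. Move to $\oplus$ or $\ominus$ accordingly.

Let $\Sigma$ be the sum of $\mathbf 1\{s_1=\oplus\}-1/2$ over the episodes that start at a context. The run *accepts* if a stack is exhausted or $\Sigma>\lambda\sqrt T$. The test declares a planted subgraph if any run accepts. Since exhaustion leads to acceptance, we may analyze each run with unlimited stacks.

**Without a planted subgraph.** All bits are fair, so the agent's entire history is independent of the column assignment, however adaptively it explores. Except with probability $e^{-\Omega(\lambda^2)}$, every row is visited at most $\lambda^2$ times in each period.

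Given such a history, the demand on stack $(i,j)$ is a sum over actions of independent terms in $[0,\lambda^2]$, with total mean at most $\lambda^2$. By Chernoff's bound, it reaches $\lambda^4$ with probability at most $2^{-\lambda^2}$. Azuma's inequality gives $\Pr(\Sigma>\lambda\sqrt T)=e^{-\Omega(\lambda^2)}$. A union bound over stacks and runs shows that the test errs with probability $o(1)$.

**With a planted subgraph.** Condition on $I$, $J$, the random signs and the assignment. The run is then an L-MDP of Appendix C with biases $\pm\chi_i$. Its active actions are those assigned to $J$.

With probability $1-o(1)$ over the assignment, every period has both an active and an inert action. By (6), we then have $v_\tau^*=v_0+\bar\chi/4$, and every policy has value at least $v_0-\bar\chi/4$.

If the agent makes at most $T/10$ expected mistakes, it makes at most $T/5$ with probability at least $1/2$. In that case,

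$$\sum_\tau(v^{\pi_\tau}-v_0)\ge T\Big(\frac45\cdot\frac{3\bar\chi}{16}-\frac15\cdot\frac{\bar\chi}4\Big)\ge\frac{T\chi_0}{10}.$$

The left side is the sum of the conditional means of the increments of $\Sigma$. Since $T\chi_0^2=\tilde\Theta(n\sqrt m)$, Azuma's inequality shows that the run accepts with probability at least $1/2-o(1)$.

The runs are independent given $I$, $J$ and the signs, so one of them accepts with probability $1-o(1)$. The test takes polynomial time and both of its errors vanish, which contradicts the conjecture. ∎
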